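# Which Nodes Must Randomize? Exact Topological Conditions for Privacy-Preserving Quantized Average Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Privacy-preserving consensus algorithms hide initial states behind random offsets. We ask which nodes have to generate randomness if all nodes, including the deterministic ones, are to be protected. The setting is a fixed, synchronous, strongly connected digraph with $n$ nodes, $m$ private channels, bounded integer states and no pre-shared secrets. Curious nodes collude but follow the protocol, which may depend on the topology. For every set of randomizing nodes and every family of possible coalitions, we give a necessary and sufficient condition for computing the exact average while revealing only what no protocol can hide. When the condition holds, a scheduled mass summation algorithm succeeds within $2n^3$ steps. When it fails, every protocol leaks at least $1/m$ in total variation. The condition can be tested in polynomial time if the coalitions are listed. For privacy against all coalitions, we give an event-triggered algorithm that needs $2n$ steps and only local knowledge of the topology, together with $n$. With two-way links, such privacy is possible exactly when the randomizing nodes meet every cycle. We also determine all attainable leakages of adjacent pairs on any digraph with at least one randomizing node. An application to power requests in a smart grid illustrates the results.

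## I. Introduction

In average consensus, the nodes of a network compute the mean of their initial states by exchanging messages with their neighbors. For integer states, mass summation obtains the exact mean in finite time with quantized messages [2]. These messages can expose the states to curious nodes. A standard remedy is to add random offsets that later cancel [3]–[5].

Rikos, Charalambous, Johansson and Hadjicostis [1] combined offsets with mass summation on digraphs, and let each node decide whether to use them. The proof of their Proposition 1 contains a notable observation. A node that injects no offset can still be protected if its first transmission goes to a node that does. This raises the question studied here: *which sets of randomizing nodes are enough to protect the whole network?* The topological conditions in [1] and in the later works [6], [7] concern particular algorithms, so they do not answer it.

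The closest results concern complete networks and coalitions of at most $t$ nodes. Couteau and Rosén [8] showed that $t$ random sources suffice for every deterministic functionality when $t<n/2$, matching a lower bound of Kushilevitz and Mansour [9]. Sun [10] recently determined the randomness rates of the individual parties for summation, for all $t\le n-2$. Again, $t$ parties need randomness.

On incomplete networks, Gupta, Katz and Chopra [5] showed that, when all nodes of an undirected graph randomize, a coalition learns only the sums over the components that its removal leaves. The total number of random bits on incomplete networks is studied in [11], [12]. Zhao and Sun [13] characterized feasibility when keys are shared in advance. To our knowledge, the admissible locations of the randomness have not been characterized for general networks, or for general families of coalitions.

This paper makes the following contributions.

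1. We characterize the admissible sets of randomizing nodes for every strongly connected digraph and every family of passive coalitions (Theorem 2). Necessity holds for all protocols, including nonlinear and adaptive ones.
2. For the family of all coalitions, we reduce the condition to a statement about forests, and find the exact trade-off between the leakages of adjacent pairs when it fails (Theorem 4).

### A. Distributed quantized average consensus algorithms

Two algorithms attain these limits.

*1. The first algorithm follows a schedule computed from the topology.* Each mass travels only where it cannot be exposed, until it merges with another mass or picks up an offset. The schedule is built greedily. If the construction gets stuck, the regions in which the masses are confined prove that every other protocol fails too. Mass summation with offsets therefore solves every solvable instance.

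*2. The second algorithm uses a local trigger.* The randomizing nodes send offsets at initialization. A node then passes on its mass when only one of its links has carried neither an offset nor a mass.

### B. Application: power requests in smart grids

In the application proposed in [1], households compute their total demand without disclosing their individual demands. Our results tell an operator which meters need a trustworthy random number generator. With two-way links and arbitrary coalitions, a radial network needs none and a ring needs one. In general, the equipped meters must meet every cycle. Appendix A gives a worked example.

### C. Organization of the paper

Sections II and III introduce the model and the problem. Sections IV and V present the two algorithms, each with its convergence analysis and topological conditions. Section VI gives examples and Section VII concludes. The longer proofs are in the appendices.

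## II. Notation and Preliminaries

### A. Notation

The initial states form a vector $y\in\{0,\dots,M\}^V$, where $M\ge1$ is known. We write $y(S)=\sum_{v\in S}y_v$ and $\bar y=y(V)/n$. The vector $e_a$ has entry $1$ at node $a$ and $0$ elsewhere. We set $Q=nM+1$, so that $y(V)$ is determined by its residue in $\mathbb Z_Q$. Total variation distance is denoted by $d_{\rm TV}$.

### B. Graph Theory

The network is a strongly connected digraph $G=(V,E)$ without self-edges, with $n\ge3$ nodes and $m$ edges. An edge $u\to v$ lets its *tail* $u$ send to its *head* $v$. It *leaves* a set $K$ if $u\in K$ and $v\notin K$.

A *link* is a pair $\{u,v\}$ joined by at least one edge. The digraph is *bidirectional* if every link has both of its edges. We write $G[S]$ for the subgraph induced by $S$, and $G-S$ for $G[V\setminus S]$. *Weak* connectivity ignores the directions of edges.

### C. Node Operation

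Each node in a set $P\subseteq V$ has a private random tape, and these tapes are independent. The other nodes are deterministic.

At each step $k=0,1,\dots$, a node produces a rational estimate of the average and a finite, possibly empty, message for each out-neighbor. These are measurable functions of its state, its tape if it has one, and the messages sent to it at earlier steps. Only the two ends of an edge see its messages. Nodes have distinct identifiers, and the protocol is public.

**Definition 1.** A protocol is *correct* if, for every $y$, almost surely all estimates equal $\bar y$ from some step on.

Correctness does not require transmissions to stop. Nodes outside $P$ may run any deterministic rule, whereas in [1] they run a fixed underlying algorithm.

### D. Quantized Averaging via Mass Summation

A *token* carries a pair $(x,z)$, where $x\in\mathbb Z_Q$ is its *mass* and $z$ counts the states added into it. Node $v$ starts with $(y_v,1)$. Tokens move along edges and merge by addition, as in [2]. If the offsets added to the masses sum to zero, then the masses add up to $y(V)$ modulo $Q$. We replace the round-robin routing of [1], [2] and prove the convergence bounds directly.

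## III. Problem Formulation

A *coalition* is a nonempty proper subset $C$ of $V$. Its *view*, $\mathrm{View}_C(y)$, consists of the states and tapes of its members and all messages they receive. The view also determines their estimates and the messages they send. A coalition may contain nodes of $P$.

The next lemma identifies information that cannot be hidden.

**Lemma 1.** *Let $V$ be the disjoint union of $C,B,A,A'$, with $C\neq\emptyset$ and $B\cap P=\emptyset$. Suppose that every edge leaving $A$ or $A'$ has its head in $C$. If $y$ and $y'$ agree on $B\cup C$ and $y(A)\ne y'(A)$, then every correct protocol satisfies $d_{\rm TV}(\mathrm{View}_C(y),\mathrm{View}_C(y'))=1$.*

*Proof.* See Appendix B. ∎

Taking $B=\emptyset$ shows that $C$ always learns the sum over each weak component of $G-C$. We ask that it learn nothing more.

**Definition 2.** A protocol is *optimally private* against $C$ if the law of $\mathrm{View}_C(y)$ depends only on the states in $C$ and the sums of $y$ over the weak components of $G-C$.

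It is convenient to express this in terms of the nodes being protected.

**Definition 3.** A *group* is a set $H\subset V$ with $2\le|H|\le n-1$. Write $y\sim_H y'$ if $y$ and $y'$ agree outside $H$ and $y(H)=y'(H)$. The *leakage* of $H$ is
$$
\varepsilon(H)=\max_{y\sim_H y'}d_{\rm TV}\big(\mathrm{View}_{V\setminus H}(y),\mathrm{View}_{V\setminus H}(y')\big).
$$
The protocol *protects* $H$ if $\varepsilon(H)=0$.

**Lemma 2.**

*(a) A protocol is optimally private against $C$ if and only if it protects every weak component of $G-C$ that has at least two nodes.*

*(b) It is optimally private against all coalitions if and only if it protects every link.*

*Proof.* See Appendix B. ∎

The problem is thus the following. Given $G$, $P$ and a family $\mathcal H$ of groups, decide whether one correct protocol protects all of them, and construct such a protocol if so. We then call $\mathcal H$ *feasible*.

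**Remark 1.** Privacy in [1] means that a state cannot be inferred exactly. We use the stronger, distributional notion of [5], and our impossibility results refer to that notion. They use only the states $0$ and $1$.

## IV. Scheduled Offset Privacy-Preserving Strategy

### A. Initialization for the Scheduled Strategy

Call a group $H$ *seeded* if $H\cap P\ne\emptyset$, and define
$$
R(H)=\{v\in H:\ v\text{ is reachable in }G[H]\text{ from a node of }H\cap P\}.
$$
Paths of length zero count. These are the nodes that can obtain randomness unknown outside $H$. For an unseeded group, $R(H)=\emptyset$.

All nodes compute the same schedule from $G$, $P$ and $\mathcal H$, without using any state. In this computation, a token has a position, a set $S$ of origins, and a set $U_H\subseteq S\cap H$ for each $H\in\mathcal H$. The set $U_H$ records the states of $H$ that the token would expose. The token of node $v$ starts at $v$, with $S=\{v\}$ and $U_H=\{v\}\cap H$.

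A group $H$ is *pending* for a token if $U_H\ne\emptyset$. The *range* of the token is the set of nodes reachable from its position by a directed path lying inside all its pending groups. There are two moves.

- **(M1) Masking.** Suppose that the range of a token contains a node $c\in R(H)$ for some pending $H$. The token travels to $c$ within its range. For each pending $H'$ with $c\in R(H')$, an *$H'$-event* is recorded at $c$ and $U_{H'}$ is emptied.
- **(M2) Merging.** Suppose that the ranges of two tokens intersect. Each travels within its range to a common node, where they are replaced by one token. Its sets $S$ and $U_H$ are the unions of the old ones. Then $U_H$ is emptied for every unseeded $H\subseteq S$.

Both moves keep each token inside all its pending groups.

First, (M1) is applied to each token at its starting node, wherever possible. Then moves are made in any fixed order until none applies. The initialization *succeeds* if:

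1. a single token remains and has no pending group; and
2. $G[R(H)]$ is weakly connected for every seeded $H\in\mathcal H$.

Suppose that it succeeds, and fix a seeded $H$. Each $v\in H$ is removed from a set $U_H$ at exactly one $H$-event. Hence the sets $W_1,\dots,W_g$ emptied at the $H$-events partition $H$.

Call two $H$-events *adjacent* if their nodes are both reachable in $G[H]$ from a single node of $H\cap P$. Every node of $R(H)$ hosts an event, because of the initial masking. Two events at the same node are adjacent, and so are two events at the ends of an edge of $G[R(H)]$. The adjacency graph is therefore connected. Fix a spanning tree $T_H$ of it.

### B. Algorithm Description

> **Algorithm 1: Scheduled Mass Summation with Offsets**
>
> **Input:** $G$, $P$, $\mathcal H$ and $M$, known to all nodes. Node $v$ holds $y_v$.
>
> **Initialization:**
> 1. Compute the schedule and the trees $T_H$. Report failure if the initialization does not succeed.
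> 2. For each seeded $H$ and each edge of $T_H$, a node of $H\cap P$ that reaches both events draws an independent uniform *seed* $\sigma\in\mathbb Z_Q$. It sends $\sigma$ to the node of one event and $-\sigma$ to the node of the other, along paths in $G[H]$.
> 3. The *offset* of an event is the sum of the values sent for it.
>
> **Iteration:** Perform the scheduled moves in order. At each event, add its offset to the mass of the token.
>
> **Output:** Flood the last token $(x,n)$. Every node outputs $x/n$, with $x\in\{0,\dots,Q-1\}$.

### C. Convergence Analysis

**Theorem 1.** *The schedule is computed in time polynomial in $n$ and $|\mathcal H|$. If the initialization succeeds, then Algorithm 1 is correct and ends within $2n^3$ steps.*

*Proof.* There are at most $n-1$ merges, so at most $2n-1$ tokens ever exist. The pending family of a token only shrinks during its lifetime, so it is masked at most once at each node. This gives at most $n(2n-1)+n-1=2n^2-1$ moves. Each is found by reachability computations.

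Each move takes at most $n-1$ steps. All seeds are delivered in parallel in $n-1$ steps, and the final flood ends within $n$ steps. The total is at most $2n^2(n-1)+n\le 2n^3$. Each seed is added once and subtracted once, so the final mass is $y(V)$. ∎

### D. Topological Conditions for Privacy Preservation

**Proposition 1.** *If the initialization succeeds, then Algorithm 1 protects every $H\in\mathcal H$.*

*Proof.* Let $y\sim_H y'$ and $\delta=y'-y$, so that $\delta(H)=0$. We couple the executions on $y$ and $y'$.

If $H$ is unseeded, use the same tapes in both.

If $H$ is seeded, consider the homomorphism from the seeds of $T_H$ to the offsets $(\rho_1,\dots,\rho_g)$ of the $H$-events. Removing the leaves of $T_H$ one at a time shows that it is a bijection onto the zero-sum vectors of $\mathbb Z_Q^g$. Since $\sum_j\delta(W_j)=0$, a fixed translation of these seeds replaces each $\rho_j$ by $\rho_j-\delta(W_j)$. Apply this translation in the execution on $y'$. It preserves the law of the tapes. It changes no tape outside $H$ and no seed sent to a node outside $H$.

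In both cases, we claim that the mass of every token on $y'$ exceeds its mass on $y$ by $\delta(U_H)$, modulo $Q$. This holds initially. It is preserved when tokens are added and at the events of other groups. When $U_H$ is emptied, the difference becomes zero, either by the translation above or, for unseeded $H$, because $\delta(H)=0$.

A token with $U_H\ne\emptyset$ travels only inside $H$. Hence the nodes outside $H$ have identical views in the coupled executions. ∎

We now describe the obstruction.

**Definition 4.** A *deadlock* for $\mathcal H$ is a collection $K_1,\dots,K_s$, with $s\ge1$, of pairwise disjoint nonempty proper subsets of $V$ with the following property. For each $i$ and each edge $u\to w$ leaving $K_i$, there is a *witness* $H\in\mathcal H$ such that

- **(D1)** $K_i\subseteq H\setminus R(H)$ and $w\notin H$;
- **(D2)** $H$ is seeded, or $K_j\subseteq H$ for some $j\ne i$.

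Informally, none of the sets $K_i$ can be the first to disclose anything about its states.

**Theorem 2.** *For every strongly connected digraph $G$, every $P\subseteq V$ and every family $\mathcal H$ of groups, the following are equivalent.*

1. *The family $\mathcal H$ is feasible.*
2. *Some correct protocol has $\varepsilon(H)<1/m$ for every $H\in\mathcal H$.*
3. *There is no deadlock, and $G[R(H)]$ is weakly connected for every seeded $H\in\mathcal H$.*
4. *The initialization of Algorithm 1 succeeds, whatever the order of the moves.*

*In particular, feasibility is decidable in time polynomial in $n$ and $|\mathcal H|$.*

*Proof.* See Appendix C. ∎

The condition simplifies in two important cases.

**Corollary 1.** *Let $G$ be bidirectional, and let every group in $\mathcal H$ induce a connected subgraph. Then $\mathcal H$ is feasible if and only if $G$ has a spanning tree in which every unseeded group of $\mathcal H$ induces a subtree.*

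**Corollary 2.** *Let $1\le t\le n-2$, and suppose that $G-C$ is strongly connected whenever $|C|\le t$. A correct protocol that is optimally private against all coalitions of at most $t$ nodes exists if and only if $|P|\ge t$.*

*Proof.* Both are proved in Appendix D. ∎

**Remark 2.** For a complete network with $P=\emptyset$, Corollary 1 says that the families that can be protected without any randomness are exactly the hypertrees, which are the duals of the acyclic hypergraphs of [14]. Corollary 2 extends the count of $t$ random sources for summation [8]–[10] beyond complete networks. Section VI shows that its hypothesis cannot be relaxed to weak connectivity.

## V. Event-Triggered Privacy-Preserving Strategy for All Coalitions

By Lemma 2, optimal privacy against all coalitions amounts to protecting every link. In this case no global schedule is needed.

### A. Initialization for the Event-Triggered Strategy

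A link is *keyed* if one of its edges has its tail in $P$, so that an offset can be sent across it directly. Let $L_0$ be the set of unkeyed links.

A set $F$ of links is an *in-forest* if one edge can be chosen from each link so that no node is the tail of two chosen edges and the chosen edges contain no directed cycle. A node $u$ is a *sender* of $F$ if it lies on exactly one link $\{u,v\}$ of $F$, and $u\to v$ is an edge.

**Lemma 3.**

*(a) A set of links is an in-forest if and only if each of its nonempty subsets has a sender.*

*(b) If $F\subseteq L_0$ is not an in-forest, then the family $F$ has a deadlock consisting of singletons outside $P$.*

*Proof.* (a) In a nonempty acyclic set of chosen edges, some tail is not a head, and this node is a sender. Conversely, take a sender $u$, choose its edge $u\to v$, and apply induction to the remaining links. None of them contains $u$, so the new edge creates neither a cycle nor a repeated tail.

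(b) Take a nonempty $F'\subseteq F$ without a sender. Let $T$ be the set of nodes outside $P$ that lie on a link of $F'$. It is nonempty because these links are unkeyed.

Let $u\in T$ and let $u\to w$ be an edge. Since $u$ is not a sender, $F'$ contains a link $H=\{u,v\}$ with $v\ne w$. This link is unkeyed and $u\notin P$, so $u\notin R(H)$, which gives (D1). Either $v\in P$ or $v\in T$, which gives (D2). The singletons of $T$ form a deadlock. ∎

### B. Algorithm Description

The initialization below is the zero-sum offset exchange of [1, Algorithm 2] and [5], with offsets drawn only in $P$. The iteration is the classical leaves-inward summation on a forest. On a complete network, the result is essentially the protocol of Chor and Kushilevitz [15].

> **Algorithm 2: Event-Triggered Mass Summation over Unkeyed Links**
>
> **Input:** Node $v$ knows $y_v$, $n$, $M$, its identifier and those of its out-neighbors.
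>
> **Initialization:**
> 1. Each node sends its identifier to its out-neighbors. Each node of $P$ also sends an independent uniform offset in $\mathbb Z_Q$ to each out-neighbor.
> 2. Node $v$ sets $z_v=1$ and $x_v=y_v+(\text{offsets received})-(\text{offsets sent})$ in $\mathbb Z_Q$.
> 3. It marks as *open* each of its links that carried no offset.
>
> **Iteration:** At each step, node $v$ does the following.
> - If it has exactly one open link, and that link leads to an out-neighbor, it sends $(x_v,z_v)$ there, closes the link and resets its pair to $(0,0)$.
> - It adds each received pair to its own and closes the link on which the pair came. If both ends of a link sent on it in the same step, the end with the larger identifier keeps the sum of the two pairs and the other keeps $(0,0)$.
> - Once it has no open link and $z_v>0$, it floods $(v,x_v,z_v)$. Every node forwards each such triple once.
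>
> **Output:** When the counts in the triples known to a node add up to $n$, it adds their masses, takes the residue in $\{0,\dots,Q-1\}$, and divides by $n$.

We also use the variant in which only a publicly known subset $F\subseteq L_0$ is initially open. Algorithm 2 itself has $F=L_0$.

### C. Convergence Analysis

**Theorem 3.** *If $F$ is an in-forest, then Algorithm 2 is correct and ends within $2n$ steps.*

*Proof.* By Lemma 3(a), some link closes in every step in which one is open. An in-forest has at most $n-1$ links, so all links are closed after the initialization step and $n-1$ further steps. The sum of all pairs remains $(y(V)\bmod Q,\,n)$, and a node with count zero has mass zero. The floods deliver all other pairs and end within $n$ more steps. ∎

### D. Topological Conditions for Privacy Preservation

**Proposition 2.** *If $F$ is an in-forest, then Algorithm 2 protects every keyed link and every link of $F$.*

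*Proof.* The timing of transmissions does not depend on states or offsets. Consider a link $\{u,v\}$, and change $(y_u,y_v)$ to $(y_u+d,y_v-d)$.

Suppose the link is keyed, say by an edge $u\to v$ with $u\in P$. Add $d$ to the offset on that edge. This preserves the law of the tapes and leaves all initialized masses unchanged. No other message changes.

Now suppose the link is in $F$, and keep all tapes fixed. While the link is open, neither end sends its pair on another link or floods it. When the link closes, one end holds the sum of the two pairs and the other holds zero. The change has then canceled, so no message to a third node is affected. ∎

**Theorem 4.** *Let $G$ be a strongly connected digraph.*

*(a) A correct protocol that is optimally private against all coalitions exists if and only if $L_0$ is an in-forest. Algorithm 2 is then such a protocol.*

*(b) Let $P\ne\emptyset$, and let a number $\epsilon_\ell\ge0$ be given for each link $\ell$. A correct protocol with $\varepsilon(\ell)\le\epsilon_\ell$ for all links exists if and only if there is a random in-forest $F\subseteq L_0$ with*
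$$
\Pr[\ell\notin F]\le\epsilon_\ell\qquad\text{for all }\ell\in L_0 .
$$

*Proof.* See Appendix E. ∎

**Corollary 3.** *Let $G$ be bidirectional. Optimal privacy against all coalitions is attainable if and only if the links of $G-P$ form a forest, that is, $P$ is a feedback vertex set of the underlying undirected graph. If $P\neq\emptyset$ and $G-P$ has a link, then the least value of $\max_\ell\varepsilon(\ell)$ over all correct protocols is*
$$
1-\frac1\gamma,\qquad \gamma=\max_{S\subseteq V\setminus P,\ |S|\ge2}\frac{|L(S)|}{|S|-1},
$$
*where $L(S)$ is the set of links inside $S$. Thus $\gamma$ is the fractional arboricity of $G-P$.*

*Proof.* Here $L_0=L(V\setminus P)$, and by Lemma 3(a) the in-forests are the forests. This gives the first claim.

By Edmonds' theorem [16], the convex hull of the incidence vectors of the forests of a graph consists of the vectors $\xi\ge0$ with $\sum_{\ell\in L(S)}\xi_\ell\le|S|-1$ for every nonempty node set $S$. So a random forest can contain every link of $L_0$ with probability at least $p$ if and only if $p\le1/\gamma$. Now apply Theorem 4(b). ∎

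**Remark 3.** Minimizing the number of randomizing nodes against all coalitions is therefore NP-hard, since minimum feedback vertex set is [17]. A bidirectional network never needs more than $n-2$ of them. A digraph can need all $n$, because by Theorem 4(a) every node with two outgoing one-way edges must belong to $P$.

## VI. Illustrative Examples

### A. A Digraph with Six Nodes

Take a directed triangle $a_0\to a_1\to a_2\to a_0$ of deterministic nodes. Attach a randomizing node $p_i$ to each $a_i$ by a two-way link. Indices are taken modulo $3$.

The groups $H_i=\{a_{i-1},a_i,p_i\}$ can be protected together. Here $R(H_i)=\{a_i,p_i\}$. After the initial masking, the token of $a_{i-1}$ has only $H_i$ pending, and it moves to $a_i$ to be masked. All tokens can then merge.

The three groups $\{a_{i-1},a_i\}$ cannot be protected together, because $\{a_0\},\{a_1\},\{a_2\}$ is a deadlock. Any two of these links form an in-forest, so Theorem 4(b) shows that the least possible maximum leakage is $1/3$.

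### B. The Cost of One-Way Links

Let $h\ge1$. Take nodes $a_1,\dots,a_h$ and $b_0,\dots,b_h$, with edges $a_i\to b_{i-1}$ and $a_i\to b_i$. Join a hub $c$ to all of them by two-way links, so that $n=2h+2$. This digraph stays weakly connected after any one node is deleted. Consider coalitions of a single node.

If all links were two-way, one randomizing node would suffice by Corollary 2. With the given directions, at least $n/2-1$ are needed.

To see this, let $H=V\setminus\{c\}$. The only edge leaving $\{b_i\}$ goes to $c$. If $H$ were unseeded, $\{b_0\},\{b_1\}$ would be a deadlock. If $H$ were seeded with $b_i\notin R(H)$, then $\{b_i\}$ would be a deadlock. So $R(H)$ contains every $b_i$, and its weak connectivity forces it to contain every $a_i$. No edge of $G[H]$ enters $a_i$, so every $a_i$ belongs to $P$.

## VII. Conclusions and Future Directions

We have determined which sets of randomizing nodes allow exact averaging with optimal privacy on a fixed, known digraph, against any family of passive coalitions. There are two obstructions: a disconnected set $R(H)$ and a deadlock. When neither is present, mass summation with offsets succeeds.

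Two questions remain. Theorem 4(b) gives the exact leakage trade-off only for links, and we do not know it for larger groups. Algorithm 1 uses the whole topology, and we do not know which general families can be protected with the local knowledge that suffices for Algorithm 2.

## Appendix A. Application: Power Requests in Smart Grids

Take eight households with the demands $30,35,28,34,27,37,29,32$ used in [1]. Connect them by the two-way links of the cycles $1\text{–}2\text{–}5\text{–}4$, $3\text{–}4\text{–}7$ and $5\text{–}6\text{–}8$.

The two triangles are disjoint, so Corollary 3 requires at least two randomizing meters. The choice $P=\{4,5\}$ suffices, because it leaves only the links $\{1,2\}$, $\{3,7\}$ and $\{6,8\}$ unkeyed.

Let $M=40$, so that $Q=321$. Suppose that meter 4 sends the offsets $100,200,50,300$ to meters $1,3,5,7$, and meter 5 sends $10,120,250,70$ to meters $2,4,6,8$. The initialized masses are
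$$
130,\ 45,\ 228,\ 146,\ 269,\ 287,\ 8,\ 102 .
$$
After one iteration of Algorithm 2, meters $2,7,8$ hold $175,236,68$. These masses and those of meters 4 and 5 are flooded. They add up to $894\equiv252\pmod{321}$, which is the total demand. Every household has the best possible privacy against every coalition, although six of the eight meters are deterministic.

With $P=\{4\}$ we have $\gamma=3/2$. Every correct protocol then has leakage at least $1/3$ on some link.

## Appendix B. Proofs of Lemmas 1 and 2

Both proofs use the standard rectangle property of protocols. Partition $V$ into parts. Let $\Pi_k$ list the messages sent between different parts at steps $0,\dots,k$, possibly together with one node's estimate at step $k$.

Given a candidate value $\pi$, run each part in isolation on the incoming messages listed in $\pi$. By induction on the step, $\Pi_k=\pi$ if and only if every part produces the outputs listed in $\pi$. So this event is an intersection of independent events, one for each part, each depending only on that part's states and tapes.

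*Proof of Lemma 1.* If $y(V)\ne y'(V)$, the limiting estimate of a node of $C$ distinguishes the two vectors.

Otherwise we use the cut-and-paste argument of [18]. Put $d=y'(A)-y(A)\neq0$. Obtain $\alpha$ from $y$ by using the entries of $y'$ on $A$, and obtain $\beta$ from $y$ by using the entries of $y'$ on $A'$. Then $\alpha(V)=y(V)+d$ and $\beta(V)=y(V)-d$.

Use the parts $B\cup C$, $A$ and $A'$, and include in $\Pi_k$ the estimate of a node of $C$. Write $p_y$ for the law of $\Pi_k$ on $y$. The rectangle property gives $p_y(\pi)p_{y'}(\pi)=p_\alpha(\pi)p_\beta(\pi)$.

Let $\eta_k$ and $\eta_k'$ be the probabilities that the included estimate is wrong on $\alpha$ and on $\beta$. Both tend to zero. Every $\pi$ contains an estimate that is wrong for $\alpha$ or for $\beta$, so the Cauchy–Schwarz inequality gives
$$
\sum_\pi\min\{p_y(\pi),p_{y'}(\pi)\}\le\sum_\pi\sqrt{p_\alpha(\pi)p_\beta(\pi)}\le\sqrt{\eta_k}+\sqrt{\eta_k'} .
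$$
Hence $d_{\rm TV}(p_y,p_{y'})\to1$.

The nodes of $B$ are deterministic, have the same states in $y$ and $y'$, and receive only from $B\cup C$. So $\Pi_k$ is the same function of the view of $C$ on both vectors, and the lemma follows. ∎

*Proof of Lemma 2.* (a) Suppose the components are protected. Two vectors with the same states in $C$ and the same component sums can be joined by changing one component $H$ at a time. The view of $C$ is a function of the view of $V\setminus H$, so its law never changes.

Conversely, suppose the protocol is optimally private against $C$. Let $H$ be a component and let $y\sim_Hy'$. Use the parts $H$ and $V\setminus H$. Every edge between them has an end in $C$, so $\Pi_k$ has the same law on $y$ and $y'$. By the rectangle property, the conditional law of the tapes outside $H$ given $\Pi_k$ is also the same. These tapes, the states outside $H$ and $\Pi_k$ determine the view of $V\setminus H$ through step $k$. Since $k$ is arbitrary, $H$ is protected.

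(b) Necessity follows from (a), applied to the complement of a link.

For sufficiency, let $H$ be a weakly connected group. The view of $V\setminus H$ is a function of the view of the complement of any link inside $H$. Its law is therefore unchanged if the states at the ends of such a link are swapped. It is also unchanged if one unit is moved across the link, provided the states stay in $\{0,\dots,M\}$.

These swaps generate all permutations of $H$, so a unit can be moved between any two nodes of $H$. Given $y\sim_Hy'$, repeatedly move a unit from a node with $y_a>y'_a$ to a node with $y_b<y'_b$. This reaches $y'$ within the allowed range. So $H$ is protected, and (a) applies. ∎

## Appendix C. Proof of Theorem 2

The implication 4 ⇒ 1 follows from Theorem 1 and Proposition 1, and 1 ⇒ 2 is immediate.

### Proof of 3 ⇒ 4

Suppose the initialization fails although condition 3 holds. Let $K_1,\dots,K_s$ be the ranges of the final tokens. They are disjoint because (M2) does not apply. They are proper subsets of $V$: this is clear if $s\ge2$, and if $s=1$ the token has a pending group.

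Let $u\to w$ leave $K_i$. By the definition of the range, $w$ lies outside some group $H$ that is pending for token $i$. We have $K_i\subseteq H$, and $K_i\cap R(H)=\emptyset$ because (M1) does not apply. This gives (D1).

An unseeded $H$ is pending for a token exactly when $\emptyset\ne S\cap H\ne H$. So if $H$ is unseeded, it is also pending for another token $j$, and $K_j\subseteq H$. This gives (D2). The ranges form a deadlock, a contradiction.

### Proof of 2 ⇒ 3

Fix any correct protocol.

Suppose first that $G[R(H)]$ is not weakly connected for some seeded $H$. (A similar reachability condition appears in [19], for a different secrecy problem.) Let $A$ be one of its weak components, and put
$$
A'=R(H)\setminus A,\qquad B=H\setminus R(H),\qquad C=V\setminus H .
$$
No edge goes from $R(H)$ to $B$, so Lemma 1 applies to $e_a$ and $e_{a'}$ with $a\in A$ and $a'\in A'$. It gives $\varepsilon(H)=1$.

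It remains to show that a deadlock forces a leakage of at least $1/m$.

**The replay test.** Let $H$ be a group, let $b\in H$, and put $B=H\setminus R(H)$. The nodes of $B$ are deterministic, and every edge entering $B$ comes from $V\setminus H$. The coalition $V\setminus H$ can therefore simulate $B$, using the states prescribed by $e_b$ and the messages that it actually sent to $B$. It *rejects $b$* if some simulated message from $B$ to $V\setminus H$ differs from the real one.

Rejection is determined by the coalition's view, and it never occurs when the true vector is $e_b$. Hence, for $a\in H$,
$$
\varepsilon(H)\ \ge\ \Pr[\,V\setminus H\text{ rejects }b\text{ when the true vector is }e_a\,]. \tag{1}
$$

Call an assignment $r$ of all tapes *good* if, with these tapes, the estimates are eventually correct on every state vector. There are finitely many state vectors, so almost every $r$ is good.

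**Lemma 4.** *Let $K_1,\dots,K_s$ be a deadlock, and choose $a_i\in K_i$ for each $i$. For each edge $f$ leaving some $K_i$, fix a witness $H_f$ and a node $b_f$ as follows. If $H_f$ is seeded, take $b_f\in H_f\cap P$. Otherwise take $b_f=a_j$, with $j$ as in (D2).*

*Then for every good $r$ there are an index $i$ and an edge $f$ leaving $K_i$ such that $V\setminus H_f$ rejects $b_f$ in the execution $(e_{a_i},r)$.*

*Proof.* Let $X_0$ be the execution with all states zero and tapes $r$, and let $X_i$ be the execution $(e_{a_i},r)$.

Some message leaving $K_i$ differs between $X_0$ and $X_i$. Otherwise the nodes outside $K_i$ would have the same estimates in both executions, although the averages differ. Let $\tau_i$ be the first step at which such a message differs. By induction on the step,
$$
\text{nodes outside }K_i\text{ send the same messages in }X_0\text{ and }X_i\text{ at all steps }k\le\tau_i. \tag{2}
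$$

Choose $i$ so that $\tau=\tau_i$ is smallest. Let $f=(u\to w)$ be an edge leaving $K_i$ on which $X_0$ and $X_i$ differ at step $\tau$. Write $H=H_f$, $b=b_f$, $B=H\setminus R(H)$ and $C=V\setminus H$. By (D1), $u\in B$ and $w\in C$.

Define $X^*=X_0$ if $H$ is seeded, and $X^*=X_j$ if $H$ is unseeded and $b=a_j$. Three facts hold.

1. In $X^*$, the nodes of $B$ have the states prescribed by $e_b$. In the seeded case this is because $b\notin B$, so these states are all zero.
2. Through step $\tau$, the nodes of $C\cup\{u\}$ send the same messages in $X^*$ and $X_0$. In the unseeded case this follows from (2) for $j$, since these nodes lie outside $K_j$ and $\tau\le\tau_j$.
3. Through step $\tau$, the nodes of $C$ send the same messages in $X_0$ and $X_i$, by (2) for $i$.

Now run the replay test in $X_i$. By these facts, the simulated nodes have the same states and, through step $\tau$, the same incoming messages from $C$ as the nodes of $B$ in $X^*$. The simulated message on $f$ at step $\tau$ is therefore that of $X^*$. By the second fact, it is also that of $X_0$. The real message in $X_i$ is different, so $C$ rejects $b$. ∎

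Each edge leaves at most one of the disjoint sets $K_i$. Lemma 4 therefore gives at most $m$ rejection events whose union has probability one. One of them has probability at least $1/m$, and (1) gives $\varepsilon(H_f)\ge1/m$. This proves Theorem 2. ∎

## Appendix D. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Every seeded group has $R(H)=H$, so none is pending after the initial masking.

Suppose the spanning tree exists. Root it and merge tokens from the leaves upward. Consider the token at a non-root node $v$ once it has collected the subtree of $v$. A pending group meets both this subtree and its complement. Since the group induces a subtree, it contains $v$ and the parent of $v$. So (M2) can be applied at the parent. The last token has no pending group, and Theorem 1 and Proposition 1 give feasibility.

Conversely, suppose $\mathcal H$ is feasible, so that there is no deadlock. For $S\subseteq V$, let $\mathcal L(S)$ be the family of unseeded groups in $\mathcal H$ that meet both $S$ and its complement. Let $K(S)$ be the set of nodes of $S$ that lie in all groups of $\mathcal L(S)$. Starting with no links, we grow a spanning forest in which every component $S$ satisfies:

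- (i) for each unseeded $H\in\mathcal H$, the set $H\cap S$ is empty or connected in the forest;
- (ii) $K(S)\ne\emptyset$.

Suppose some $u\in K(S)$ has a neighbor $w$ in another component $S'$, with $w$ in all groups of $\mathcal L(S)$. Add the link $\{u,w\}$. An unseeded group that meets both $S$ and $S'$ belongs to $\mathcal L(S)$, so it contains $u$ and $w$, and (i) is preserved. Also $\mathcal L(S)\subseteq\mathcal L(S')$, which gives $\mathcal L(S\cup S')\subseteq\mathcal L(S')$. Hence $K(S\cup S')\supseteq K(S')$, and (ii) is preserved.

Suppose the process stops with two or more components. Then each edge leaving a set $K(S)$ has its head outside some $H\in\mathcal L(S)$. This group also belongs to $\mathcal L(S')$ for another component $S'$, so it contains both $K(S)$ and $K(S')$. The sets $K(S)$ form a deadlock, a contradiction. The process therefore ends with a spanning tree satisfying (i). ∎

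*Proof of Corollary 2.* By Lemma 2, the relevant groups are the sets $V\setminus C$ with $1\le|C|\le t$. Every seeded group has $R(H)=H$. It thus satisfies the connectivity condition and cannot be a witness.

Let $|P|\ge t$. The only possible unseeded group is $H_0=V\setminus P$. In a deadlock, some edge leaves $K_1$, and its witness must be $H_0$. So $H_0$ is one of the groups, and it contains $K_1$ and another set $K_j$. A path from $K_1$ to $K_j$ in $G[H_0]$ contains an edge that leaves $K_1$ and has its head in $H_0$. This edge has no witness. Hence there is no deadlock.

Let $|P|<t$. Choose $D\supseteq P$ with $|D|=t-1$, so that $|V\setminus D|\ge3$. For an edge $u\to w$ with $u\notin D$, choose a node $w'\notin D\cup\{u\}$, taking $w'=w$ if $w\notin D$. The group $V\setminus(D\cup\{w'\})$ is unseeded, omits $w$, and contains $u$ and another node outside $D$. The singletons outside $D$ therefore form a deadlock.

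Theorem 2 completes both cases. ∎

## Appendix E. Proof of Theorem 4

(a) Sufficiency follows from Theorem 3, Proposition 2 and Lemma 2(b). Necessity follows from Lemma 2(b), Lemma 3(b) and Theorem 2.

(b) *Sufficiency.* A node of $P$ draws $F$, independently of all offsets, and floods it. The nodes then run Algorithm 2 with $F$ open. Condition on the part of the tape used for this draw. By Proposition 2, the conditional views of $V\setminus\ell$ have the same law for $y\sim_\ell y'$ whenever $\ell$ is keyed or lies in $F$. So keyed links have no leakage, and $\varepsilon(\ell)\le\Pr[\ell\notin F]$ for $\ell\in L_0$.

*Necessity.* Fix a correct protocol with the stated leakages. Write each $\ell\in L_0$ as $\{a,b\}$ with $a\notin P$. Say that $\ell$ *survives* the tapes $r$ if $V\setminus\ell$ does not reject $b$ in the execution $(e_a,r)$.

If both ends of $\ell$ are outside $P$, this definition does not depend on which end is called $a$. Indeed, the replay test then simulates all of $\ell$. If it does not reject, the simulated nodes and the real nodes outside $\ell$ together form the execution $(e_b,r)$. So $\ell$ survives exactly when $V\setminus\ell$ has the same view in $(e_a,r)$ and $(e_b,r)$, which is a symmetric condition.

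Let $F_r$ be the set of surviving links. By (1),
$$
\Pr[\ell\notin F_r]\le\varepsilon(\ell)\le\epsilon_\ell\qquad(\ell\in L_0).
$$

Suppose that $r$ is good and $F_r$ is not an in-forest. Lemma 3(b) gives a deadlock for the family $F_r$ consisting of singletons outside $P$. Lemma 4 then gives one of these singletons $\{a\}$ and a witness $\{a,b\}\in F_r$ whose complement rejects $b$ in $(e_a,r)$. This link does not survive $r$, a contradiction.

Hence $F_r$ is almost surely an in-forest, and it is the required random in-forest. ∎
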